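\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\smax}{\sigma_{\max}}
\newcommand{\rmax}{r_{\max}}
\newcommand{\neff}{n_{\rm eff}}
\newcommand{\TR}{{\sf TR1NE}}

\title{Trust-region algorithms with a fixed batch size:\\ limit points and the level of the noise floor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The long-run behaviour of the first-order trust-region algorithm is studied for smooth nonconvex functions, when the gradient and the function decrease are estimated from two independent batches of fixed size. If the gradient is coercive and the sampling errors are symmetric with positive densities, the iterates converge almost surely, and the possible limits are described. For Gaussian errors, the gradient at the limit can then be made arbitrarily small by lowering the acceptance threshold $\eta$, without enlarging the batch. For errors of high effective dimension and concentrated norm, the algorithm stops at a signal-to-noise ratio of at most about $\eta/(1-\eta)$. This value is attained if the run starts above it and the maximal radius is small. Gradients far smaller than their sampling error are thereby reached at the cost of tuned stochastic gradient descent, down to a threshold which is shown to be sharp. Finally, with slow radius updates, a bound of the form known for stochastic gradient descent with stepsize $\eta/L$ is obtained for any batch size, although the Lipschitz constant $L$ is never used. This holds for additive isotropic Gaussian noise and, after rescaling the step and randomizing the acceptance test, for all problems with a known bound on the sample gradients.
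\end{abstract}

\section{Introduction}

We consider the unconstrained problem
\begin{equation}\label{problem}
\min_{x\in\R^n} f(x),\qquad f(x)=\E[F(x,\zeta)],
\end{equation}
in which $F(\cdot,\zeta)$ is the average of the loss over a random batch $\zeta$ \emph{whose size is fixed once and for all}. We ask three questions about the trust-region algorithm that computes its step from one batch and tests it on another. Do its iterates converge? How large is the gradient where they stop? Is this level really imposed by the batch size?

The theory of trust-region methods with random models \cite{BSV,CS,CMS,BCMS} requires estimates that are accurate sufficiently often. Batches must then grow as a solution is approached, and this remains true of recent analyses using common random numbers \cite{DSC}. When the noise cannot be reduced, relaxed acceptance tests lead to a neighbourhood of stationarity whose guaranteed size is at least of the order of the gradient error \cite{SN,CBS,JSX}. Other analyses of fixed batches dispense with the acceptance test \cite{CSS}, or assume that the noise vanishes at the solution \cite{Vaswani}.

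Our starting point is the work of Bellavia, Gurioli, Morini and Toint \cite{BGMT}. They bound the expected complexity of a trust-region method of arbitrary order under a probabilistic accuracy assumption, and then ask what becomes of its first-order version, \TR, when intrinsic noise invalidates this assumption. They prove that the accuracy requirements can only fail if $\|\nabla f(x_k)\|<2B/(\nu\min[1,r_k])$. Here $B$ is a quantile of the errors, $r_k$ is the radius and $\nu\le\eta/2$, where $\eta$ is the acceptance threshold. What the algorithm does afterwards is left open. The bound is also uninformative for small radii, and it deteriorates as $\eta$ decreases. We shall see that the radius does tend to zero, and that the final accuracy \emph{improves} as $\eta$ decreases.

Our results concern smooth functions that are bounded below, with unbiased sample gradients of bounded variance. They are the following.
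\begin{itemize}
\item For coercive gradients and symmetric errors with positive densities, the iterates follow a path of finite length, in every dimension and for all parameter values (Theorem~\ref{th-long}). The limit is governed by an explicit success probability. It may lie next to any stationary point, including a maximizer, but has probability zero of being that point. The same mechanism traps the higher-order methods of \cite{BGMT} near saddle points (Theorem~\ref{th-q}).
\item Let $\sigma$ be the root mean square norm of the gradient error and $\tau$ its largest standard deviation along a direction. If $\tau$ is small compared with $\eta\sigma$ and the norm of the error is concentrated, the limit satisfies
\[
\|\nabla f(X_\infty)\|^2\approx\frac{\eta}{1-\eta}\,\sigma^2
\]
(Theorem~\ref{th-floor}). The lower estimate needs a small maximal radius and a start above this level. For suitable $\eta$, the algorithm attains accuracies down to the order of $\sqrt{\sigma\tau}$ with the complexity of tuned stochastic gradient descent (SGD). No choice of parameters does better for all such errors (Theorems~\ref{th-compl} and~\ref{th-skew}).
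\item If the radius is updated slowly, every accuracy can be reached with any fixed batch at the rate of SGD, without knowing the Lipschitz constant. We prove this for \TR\ under additive isotropic Gaussian noise (Theorem~\ref{th-gauss}), and for a randomized variant when the sample gradients have a known bound (Theorem~\ref{th-rand}).
\end{itemize}
Unlike the complexity bound of \cite{BGMT}, our positive results are limited to first-order optimality.

The closest precedent we know for the first item is due to Plakhov and Cruz \cite{PC}. They study a one-dimensional stochastic approximation scheme, a multiplicative form of Kesten's rule \cite{Kesten}, and show that it may converge to a point near a root, with a precision set by the update factors. We also borrow the view of the radius as a random walk from \cite{BSV,CS}, and merit functions combining $f$ with the radius from \cite{CMS,BCMS}. Adapting a stepsize through inner products of sampled gradients goes back at least to \cite{Almeida}, and such inner products are used to choose batch sizes in \cite{BBN}. Methods of other types attain the rate of SGD without knowing the Lipschitz constant \cite{WWB,AK}. Our point in the third item is that an accept-or-reject trust-region mechanism does so too, even when its decisions are barely better than coin tosses.

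Section~\ref{s-algo} states the algorithm and some basic estimates. Convergence is proved in Section~\ref{s-long}, the noise floor is located in Section~\ref{s-floor}, and Section~\ref{s-slow} treats slow radius updates. Section~\ref{s-concl} concludes.

\medskip\noindent
{\bf Basic notations.} We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\langle\cdot,\cdot\rangle$ for the inner product, $t_+=\max[t,0]$, and $\Phi$ for the standard normal distribution function. The symbol $C_\gamma$ denotes a constant that depends only on $\gamma$ and may change between occurrences.

\section{A trust-region method with a fixed batch size}\label{s-algo}

The following assumptions on \eqref{problem} are in force throughout.
\begin{description}
\item[AS.1] Each $F(\cdot,\zeta)$ is continuously differentiable, $\E[\nabla F(x,\zeta)]=\nabla f(x)$, and, for some $L>0$,
\[
\E\|\nabla F(x,\zeta)-\nabla F(y,\zeta)\|^2\le L^2\|x-y\|^2\qquad(x,y\in\R^n).
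\]
\item[AS.2] $\Delta=f(x_0)-\inf f$ is finite, and the error $N(x)=\nabla F(x,\zeta)-\nabla f(x)$ satisfies $\sigma(x)^2:=\E\|N(x)\|^2\le\smax^2$ for all $x$.
\end{description}
In particular, $\nabla f$ is $L$-Lipschitz. We let $\tau\le\smax$ and $\vartheta\le2$ be the smallest constants such that
\[
\E\langle N(x),v\rangle^2\le\tau^2\|v\|^2
\quad\mbox{and}\quad
\E\big|\|N(x)\|^2-\sigma(x)^2\big|\le\vartheta\,\sigma(x)^2
\]
for all $x$ and $v$. We also define
\[
h(x)^2=\|\nabla f(x)\|^2+\sigma(x)^2=\E\|\nabla F(x,\zeta)\|^2
\quad\mbox{and}\quad
\alpha(x)=\frac{\|\nabla f(x)\|^2}{h(x)^2},
\]
the latter when $h(x)>0$. We call $\alpha(x)$ the \emph{signal fraction} at $x$.

The algorithm is that of \cite[Section~4]{BGMT}. As in the subsampling example given there, both function values of an iteration are computed from the same batch. All batches are independent copies of $\zeta$.

\begin{center}
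\fbox{\parbox{0.94\textwidth}{
{\bf Algorithm 2.1: \TR\ with a fixed batch size}
\begin{description}
\item[Step 0: Initialisation.] Choose $x_0$, $0<r_0\le\rmax<\infty$, $\eta\in(0,1)$ and $\gamma>1$. Set $X_0=x_0$, $R_0=r_0$ and $k=0$.
\item[Step 1: Gradient.] Draw $\zeta_k$ and set $G_k=\nabla F(X_k,\zeta_k)$.
\item[Step 2: Step.] Set $S_k=-R_kG_k/\|G_k\|$, or $S_k=0$ if $G_k=0$.
\item[Step 3: Decrease.] Draw $\zeta_k'$ and set $\Delta F_k=F(X_k,\zeta_k')-F(X_k+S_k,\zeta_k')$.
\item[Step 4: Acceptance.] The iteration is \emph{successful} if $G_k\ne0$ and $\Delta F_k\ge\eta R_k\|G_k\|$.
\item[Step 5: Update.] After a success, set $X_{k+1}=X_k+S_k$ and $R_{k+1}=\min[\rmax,\gamma R_k]$. Otherwise set $X_{k+1}=X_k$ and $R_{k+1}=R_k/\gamma$. Repeat from Step~1 with $k+1$.
\end{description}}}
\end{center}

\subsection{The probabilistic setting}

The \emph{state} $(X_k,R_k)$ is a Markov chain. We denote by $\calA_k$ the $\sigma$-algebra generated by the batches of iterations $0,\dots,k-1$, by $I_k$ the indicator of success, and by $p(x,r)$ the probability of success in state $(x,r)$. If $\sum_kR_k<\infty$, the iterates have a limit $X_\infty$.

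Let $\Delta f_k=f(X_k)-f(X_k+S_k)$ and $W_k=\Delta F_k-\Delta f_k$. If $N'$ is the gradient error of the batch $\zeta_k'$, then $W_k=-\int_0^1\langle N'(X_k+tS_k),S_k\rangle\,dt$, and thus
\begin{equation}\label{W}
\E[W_k\mid\calA_k,\zeta_k]=0,\qquad \E\big[\,|W_k|\mid\calA_k,\zeta_k\big]\le\tau R_k .
\end{equation}
We drop the index $k$ when discussing one iteration from a state $(x,r)$, and then write $g=\nabla f(x)$. Our first lemma shows that the acceptance test is a noisy comparison of $\alpha(x)$ with $\eta$.

\begin{lemma}\label{l-test}
If $h(x)>0$ and $\alpha(x)\ne\eta$, then
\[
\big|p(x,r)-{\bf 1}_{\{\alpha(x)>\eta\}}\big|
\le\frac{1}{|\alpha(x)-\eta|}\left(\eta\vartheta\,\frac{\sigma(x)^2}{h(x)^2}+\frac{2\tau+Lr/2}{h(x)}\right).
\]
\end{lemma}

\begin{proof}
Let $Y=\|G\|(\Delta F-\eta r\|G\|)/r$. The iteration succeeds if $Y>0$ and fails if $Y<0$. We have $\Delta f=-\langle g,S\rangle+e$ with $|e|\le Lr^2/2$. Substituting $G=g+N$ gives
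\[
Y=h^2(\alpha-\eta)+(1-2\eta)\langle g,N\rangle-\eta(\|N\|^2-\sigma^2)+\|G\|\,\frac{W+e}{r}.
\]
By \eqref{W}, $\E|Y-h^2(\alpha-\eta)|\le\tau h+\eta\vartheta\sigma^2+h(\tau+Lr/2)$. Markov's inequality concludes the proof.
\end{proof}

The next three lemmas use only Step~5 and the bound $\|S_k\|\le R_k$.

\begin{lemma}\label{l-limit}
Almost surely on the event $\{\sum_kR_k<\infty\}$, one has $\liminf_{(y,r)\to(X_\infty,0)}p(y,r)\le\frac12$.
\end{lemma}

\begin{proof}
The variables $I_k-p(X_k,R_k)$ are bounded martingale differences, so their averages tend to zero almost surely. If the conclusion failed on such a realization, the lower limit of the frequency of successes would exceed $\frac12$. Since $\gamma R_k<\rmax$ for large $k$, this would give $R_k\to\infty$, a contradiction.
\end{proof}

For $c\in(0,1]$, set $a_c(p)=p\gamma^c+(1-p)\gamma^{-c}-1$. This increasing function of $p$ vanishes at $p=1/(1+\gamma^c)$, which tends to $\frac12$ as $c\to0$.

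\begin{lemma}\label{l-length}
Start the chain at a state $(x,r)$ in a Borel set $\calU$. Let $T\le\infty$ be its exit time from $\calU$, let $\ell=\sum_{k<T}R_k$ and let $a>0$.
\begin{itemize}
\item[(i)] If $a_c(p)\le-a$ on $\calU$, then $\E[\ell^c]\le r^c/a$.
\item[(ii)] If $a_c(p)\ge a$ on $\calU$ and all radii in $\calU$ are at most $\rho\le\rmax/\gamma$, then $\E[\ell^c]\le(\gamma\rho)^c/a$.
\end{itemize}
\end{lemma}

\begin{proof}
On $\{k<T\}$, the quantity $\E[R_{k+1}^c-R_k^c\mid\calA_k]$ is at most $-aR_k^c$ in case (i) and at least $aR_k^c$ in case (ii). Sum over $k<\min[T,K]$ and take expectations. The final radius is nonnegative, and is at most $\gamma\rho$ in case (ii). It remains to let $K\to\infty$ and to use $\ell^c\le\sum_{k<T}R_k^c$.
\end{proof}

\begin{lemma}\label{l-trap}
Suppose that $\limsup_{(x,r)\to(y,0)}p(x,r)<\frac12$. Then there exist $B,d>0$ such that, from any state with $\|x-y\|\le d$ and $r\le d$, one has $\PP[\sum_kR_k\le Br]\ge\frac12$.
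\end{lemma}

\begin{proof}
For small enough $d_1$, $c$ and $a$, Lemma~\ref{l-length}(i) applies to $\calU=\{\|x-y\|<d_1,\ r<d_1\}$. With $B=(2/a)^{1/c}$, it gives $\PP[\ell\le Br]\ge\frac12$. Choose $d$ such that $(1+\gamma B)d<d_1$. If $\ell\le Br$ and $T$ were finite, we would have $\|X_T-y\|\le(1+B)d<d_1$ and $R_T\le\gamma Bd<d_1$, which is impossible. Hence $T=\infty$ on this event.
\end{proof}

\section{Convergence and limit points}\label{s-long}

In this section only, we add the following assumption.
\begin{description}
\item[AS.3] $\|\nabla f(x)\|\to\infty$ as $\|x\|\to\infty$. For each $x$, the error $N(x)$ has an everywhere positive density that is symmetric about the origin. For each $x\ne y$, the difference $F(x,\zeta)-F(y,\zeta)$ has an everywhere positive density.
\end{description}
The conditions on the noise hold, for instance, if $F(x,\zeta)=f(x)+\langle\zeta,m(x)\rangle$, where $\zeta$ is a centred nondegenerate Gaussian vector and $m$ is injective with a bounded Lipschitz Jacobian of full column rank. They exclude finite sums, which are covered in Sections~\ref{s-floor} and~\ref{s-slow}. We define
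\[
p_0(x)=\PP\big[\langle G',G\rangle\ge\eta\|G\|^2\big],
\]
where $G$ and $G'$ are independent copies of $\nabla F(x,\zeta)$.

\begin{theorem}\label{th-long}
Suppose that AS.1--AS.3 hold. Then the following is true for all values of the parameters of Algorithm~2.1.
\begin{itemize}
\item[(i)] Almost surely, $\sum_kR_k<\infty$ and $p_0(X_\infty)\le\frac12$.
\item[(ii)] The support of the law of $X_\infty$ contains the set $\{p_0<\frac12\}$. This set is open and contains every stationary point of $f$.
\item[(iii)] $\PP[X_\infty=x_*]=0$ for every stationary point $x_*$.
\item[(iv)] If every $N(x)$ is Gaussian, then for each $\epsilon>0$ there is an $\eta_\epsilon>0$, depending only on $\epsilon$ and the problem, such that $\|\nabla f(X_\infty)\|<\epsilon$ almost surely whenever $\eta\le\eta_\epsilon$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{a) Small radii.} Fix $x$. For almost every pair of batches, the ratio $\Delta F/(r\|G\|)$ in state $(y,r)$ tends to $\langle G',G\rangle/\|G\|^2\ne\eta$ as $(y,r)\to(x,0)$. Hence $p(y,r)\to p_0(x)$, and $p_0$ is continuous by the same argument. At a stationary point, the law of $\langle G',G\rangle$ given $G$ is symmetric with a positive density, so $0<p_0<\frac12$ there. Stationary points exist, because AS.1 and AS.2 imply $\inf\|\nabla f\|=0$ and the gradient is coercive.

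\emph{b) Reaching a trap.} Let $p_0(y)<\frac12$, and take $B$ and $d$ from Lemma~\ref{l-trap}, where $d$ may be decreased at will. Let $u(x,r)$ be the probability that the chain started at $(x,r)$ ever satisfies $\|X_k-y\|<d$ and $R_k<d$.

We claim that $u>0$. In any state, AS.3 gives positive probability to a failure, and also to a success whose step lies in any prescribed open cone. First let the iterations fail until the radius takes a value $r_1\le\min[d/2,\rmax/\gamma]$. Then, as long as $\|X_k-y\|\ge d$, let a step making an angle less than $\pi/3$ with $y-X_k$ succeed and let the next iteration fail. Each such pair restores the radius $r_1$ and reduces $\|X_k-y\|^2$ by at least $dr_1-r_1^2\ge r_1^2$. A bounded number of pairs therefore suffices, which proves the claim.

From a given initial state, almost surely no $G_k$ vanishes and no acceptance test holds with equality. With the batches held fixed, each later state is then a function of the initial state that is continuous at the given one. By Fatou's lemma, $u$ is lower semicontinuous. Lemma~\ref{l-trap} now shows that
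\begin{equation}\label{reach}
\PP\Big[\sum_kR_k<\infty\ \mbox{ and }\ \|X_\infty-y\|\le(1+B)d\Big]\ge\tfrac12u(x,r),
\end{equation}
and the right-hand side is bounded away from zero on compact subsets of $\R^n\times(0,\rmax]$.

\emph{c) Returning from infinity.} On a success, $\Delta f\ge\eta r(\|g\|-\|N\|)-|W|$. Thus
\[
\E[f(X_k)-f(X_{k+1})\mid\calA_k]\ge R_k\big(\eta\,p(X_k,R_k)\|\nabla f(X_k)\|-\eta\smax-\tau\big).
\]
By Lemma~\ref{l-test}, $p(x,r)\to1$ as $\|x\|\to\infty$, uniformly in $r\le\rmax$. The right-hand side is therefore at least $R_k$ when $X_k$ lies outside some closed ball $\mathcal K$. For each $j$, the sum of the radii from iteration $j$ until the next visit to $\mathcal K$ then has expectation at most $\E f(X_j)-\inf f$, which is finite since $X_j$ is bounded. Hence $\mathcal K$ is visited infinitely often, almost surely on $\calD=\{\sum_kR_k=\infty\}$.

\emph{d) Proof of (i) and (ii).} By L\'evy's zero-one law, $\PP[\calD\mid\calA_k]\to1$ almost surely on $\calD$. In view of \eqref{reach}, the chain then visits each compact subset of $\R^n\times(0,\rmax]$ only finitely often.

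Fix $x\in\mathcal K$ and choose $c\in\{\frac12,1\}$ with $a_c(p_0(x))\ne0$. By a), there exist $a>0$ and $d\in(0,\rmax/\gamma]$ such that $a_c(p)$ has constant sign and modulus at least $a$ on $\{\|y-x\|<2d,\ r\le d\}$. Let $\calD_x$ be the part of $\calD$ on which $\|X_k-x\|<d$ infinitely often. Given $\rho\le d$ and $j$, let $J$ be the first $k\ge j$ with $\|X_k-x\|<d$ and $R_k\le\rho$. Apply Lemma~\ref{l-length} from time $J$, with $\calU=\{\|y-x\|<2d,\ r\le\rho\}$. The event $\mathcal E_j=\{J<\infty,\ \ell\ge d\}$ then has probability at most $(\gamma\rho/d)^c/a$.

Almost surely on $\calD_x$, the compact set $\{\|y-x\|\le2d,\ r\ge\rho\}$ is eventually avoided. For all large $j$, we therefore have $J<\infty$, and either the chain stays in $\calU$ forever, so that $\ell=\infty$, or it leaves $\calU$ by moving a distance of at least $d$. Thus $\mathcal E_j$ occurs for all large $j$, and Fatou's lemma gives $\PP[\calD_x]\le(\gamma\rho/d)^c/a$. Letting $\rho\to0$ shows that $\PP[\calD_x]=0$. Finitely many of the balls $\{\|y-x\|<d\}$ cover $\mathcal K$, so $\PP[\calD]=0$ by c). Now (i) follows from Lemma~\ref{l-limit}, and (ii) from a) and \eqref{reach}.

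\emph{e) Proof of (iii).} Take $B$ and $d$ from Lemma~\ref{l-trap} at $x_*$, with $d$ so small that $\frac12p_0(x_*)\le p\le\frac12$ on $\{\|x-x_*\|\le d,\ r\le d\}$. Choose $j$ with $B\gamma^{-j}<1/(2\gamma)$. Consider a state in this set with $\|x-x_*\|\ge r/(2\gamma)$. With probability at least $2^{-j-1}$, the next $j$ iterations fail and the remaining path has length at most $B\gamma^{-j}r$, in which case $X_\infty\ne x_*$. If instead $\|x-x_*\|<r/(2\gamma)$ and $r\le d/(2\gamma)$, one success leads to a state of the previous kind. Hence $\PP[X_\infty\ne x_*\mid\calA_k]$ is bounded away from zero whenever $(X_k,R_k)$ is near $(x_*,0)$. L\'evy's zero-one law gives (iii).

\emph{f) Proof of (iv).} The vectors $U=(G+G')/\sqrt2$ and $V=(G-G')/\sqrt2$ are independent Gaussians with the same covariance and with means $\sqrt2g$ and $0$. Moreover, $2\langle G',G\rangle=\|U\|^2-\|V\|^2$. In an eigenbasis of the covariance, the coordinates are independent and each $U_i^2$ is stochastically larger than $V_i^2$, strictly so if $g_i\ne0$. Thus $\PP[\langle G',G\rangle>0]>\frac12$ if $g\ne0$, and $p_0(x)$ increases to this probability as $\eta\downarrow0$. The sets $\{p_0\le\frac12,\ \|\nabla f\|\ge\epsilon\}$ are compact by a) and c), shrink as $\eta$ decreases, and have empty intersection. They are therefore empty for small $\eta$, and (iv) follows from (i).
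\end{proof}

If $f$ has countably many stationary points, the limit is thus almost surely not one of them. The traps in (ii) are not removed by using higher derivatives, as we now show.

Recall that, for small radii, the step of the algorithm {\sf TR$q$NE} of \cite{BGMT} achieves a fraction $\varsigma\in(0,1]$ of the largest decrease, in the trust region, of a sampled Taylor model of some degree between $1$ and $q$. It is accepted if $\Delta F_k$ is at least $\eta$ times the model decrease, and Step~5 is unchanged. For $q\ge2$, an approximate minimizer must satisfy $\phi_{f,2}^\delta(x)\le\epsilon_2\delta^2/2$, where $\phi_{f,2}^\delta(x)$ is the largest decrease of the exact quadratic Taylor model in a ball of radius $\delta$.

\begin{theorem}\label{th-q}
Suppose that AS.1--AS.3 hold, and that $f$ and each $F(\cdot,\zeta)$ are of class $C^q$ with $q\ge2$. Let $x_*$ be a stationary point with $\lambda_{\min}[\nabla^2f(x_*)]<-\epsilon_2$. Run {\sf TR$q$NE} with the derivatives of $F(\cdot,\zeta_k)$ and the estimate of Step~3, starting close enough to $x_*$. Then, with positive probability, no iterate is an approximate minimizer for any $\delta>0$. In particular, the expected number of iterations needed to find one is infinite.
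\end{theorem}

\begin{proof}
Let $N$ and $N'$ be the gradient errors of the two batches at $x_*$. For fixed batches and $(x,r)\to(x_*,0)$, the model decrease is at least $\varsigma r\|N\|-o(r)$, while $\Delta F=-\langle N',S\rangle+o(r)$. Outside an event of vanishing probability, success thus requires $-\langle N',S/r\rangle\ge\eta\varsigma\|N\|/2$. Since $\|S/r\|\le1$ and $N'$ is symmetric and independent of $(S,N)$,
\[
\limsup_{(x,r)\to(x_*,0)}p(x,r)\le\tfrac12-\tfrac12\PP\big[\|N'\|<\eta\varsigma\|N\|/2\big]<\tfrac12 .
\]
By AS.3, any given number of initial iterations all fail with positive probability. Lemma~\ref{l-trap} then confines all iterates, with positive probability, to a neighbourhood of $x_*$ in which $\lambda_{\min}[\nabla^2f]<-\epsilon_2$. In this neighbourhood, $\phi_{f,2}^\delta>\epsilon_2\delta^2/2$ for every $\delta>0$.
\end{proof}

\section{The level of the noise floor}\label{s-floor}

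We now drop AS.3 and obtain quantitative results for errors that are spread over many directions.
\begin{description}
\item[AS.4] $\sigma(x)\ge\smin>0$ for all $x$, and
$\displaystyle\ \omega:=\vartheta+\frac{2\tau}{\eta\,\smin}\le\frac1{2(1+\gamma)}$.
\end{description}
No symmetry, density or coercivity is required, and the error may be much larger than the gradient. Under AS.4, Lemma~\ref{l-test} gives
\begin{equation}\label{test}
\big|p(x,r)-{\bf 1}_{\{\alpha(x)>\eta\}}\big|\le\frac{\eta\omega+Lr/(2h(x))}{|\alpha(x)-\eta|}.
\end{equation}
Our merit function is linear in the radius. For $\mu>0$ and $\lambda=\mu/(\gamma-\gamma^{-1})$, the two cases of Step~5 give
\begin{equation}\label{merit}
f(X_{k+1})+\lambda R_{k+1}-f(X_k)-\lambda R_k\le I_k(\mu R_k-\Delta f_k)-\frac{\mu R_k}{1+\gamma}.
\end{equation}

\begin{lemma}\label{l-sum}
Suppose that AS.1, AS.2 and AS.4 hold. Then
\[
\E\sum_{k\ge0}R_k\le\frac{2(1+\gamma)\Delta}{\eta\,\smin}+\frac{2\gamma\,r_0}{\gamma-1}.
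\]
\end{lemma}

\begin{proof}
Since $\|G\|^2-h^2=2\langle g,N\rangle+\|N\|^2-\sigma^2$ and $2\|g\|\smin\le h^2$, we have
\begin{equation}\label{shell}
\E\big|1-\|G\|^2/h^2\big|\le\vartheta+\tau/\smin .
\end{equation}
Take $\mu=\eta\smin$ in \eqref{merit}. On a success, $\Delta f\ge\eta r\|G\|-|W|$. Because $h\ge\smin$, this implies
\[
I(\mu r-\Delta f)\le\mu r\big(1-\|G\|/\smin\big)_++|W|\le\mu r\big|1-\|G\|^2/h^2\big|+|W|.
\]
By \eqref{W} and \eqref{shell}, the right-hand side has expectation at most $\mu r\omega$. The merit function therefore decreases in conditional expectation by at least $\mu R_k/(2(1+\gamma))$. Summing gives $\E\sum_kR_k\le2(1+\gamma)(\Delta+\lambda r_0)/\mu$, as claimed.
\end{proof}

\begin{theorem}\label{th-floor}
Suppose that AS.1, AS.2 and AS.4 hold. Then the iterates converge almost surely and
\[
\alpha(X_\infty)\le(1+2\omega)\,\eta\quad\mbox{almost surely}.
\]
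If moreover $\alpha(x_0)\ge\eta$, then, for all $t\in(0,1)$,
\[
\PP\big[\alpha(X_\infty)<(1-t)\,\eta\big]\le C_\gamma\,\frac{\bar\omega}{t},
\qquad\mbox{where}\quad\bar\omega=\omega+\frac{L\rmax}{\eta\,\smin}.
\]
\end{theorem}

\begin{proof}
By AS.1, $\|\nabla f(x)-\nabla f(y)\|^2+\E\|N(x)-N(y)\|^2\le L^2\|x-y\|^2$. Hence $z(x)=(\|\nabla f(x)\|,\sigma(x))\in\R^2$ is $L$-Lipschitz. Since $\|z\|\ge\smin$, the first coordinate of $z/\|z\|$, which is $\sqrt\alpha$, is $(L/\smin)$-Lipschitz.

Convergence follows from Lemma~\ref{l-sum}. If $\alpha(x)>(1+2\omega)\eta$, then \eqref{test} gives $\liminf_{(y,r)\to(x,0)}p(y,r)>\frac12$. Lemma~\ref{l-limit} thus proves the first bound.

For the second, set $\delta=t/6$. We may assume that $\delta\ge2(1+\gamma)\bar\omega$, since the bound is trivial otherwise. Let $\calU$ be the set of states with $\sqrt\alpha<(1-\delta)\sqrt\eta$. On $\calU$ we have $\eta-\alpha>\delta\eta$, so \eqref{test} gives $p\le\bar\omega/\delta\le1/(2(1+\gamma))$, that is $a_1(p)\le-(\gamma-1)/(2\gamma)$. Let $J\ge1$ be the first $k$ with $\sqrt{\alpha(X_k)}\le(1-2\delta)\sqrt\eta$. Since $1-t\le(1-3\delta)^2$, $J$ is finite on the event to be bounded. Applied from time $J$, Lemma~\ref{l-length}(i) bounds the conditional expectation of $\ell$ by $2\gamma\rmax/(\gamma-1)$.

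Put $d=\delta\sqrt\eta\,\smin/L$. If $\rmax+\ell<d$, the Lipschitz property shows that the chain never leaves $\calU$ after time $J$. Then $\|X_\infty-X_{J-1}\|<d$, and so $\sqrt{\alpha(X_\infty)}>(1-3\delta)\sqrt\eta$. By Markov's inequality, the probability to be bounded is at most $3\gamma\rmax/((\gamma-1)d)\le C_\gamma\bar\omega/t$.
\end{proof}

The equation $\alpha=\eta$ means that $\|\nabla f\|^2=\eta\sigma^2/(1-\eta)$. When $\bar\omega$ is small, this is where the algorithm stops, whatever the shape of $f$. We next bound the number of iterations $N_\epsilon=\inf\{k\ge0:\|\nabla f(X_k)\|\le\epsilon\}$.

\begin{theorem}\label{th-compl}
Suppose that AS.1, AS.2 and AS.4 hold, that $\epsilon\le\smax$ and that $\eta\le\epsilon^2/(4\smax^2)$. Let $\bar r=\min[\rmax,\epsilon^2/(12L\smax)]$. Then $\|\nabla f(X_\infty)\|<\epsilon$ almost surely, and
\begin{equation}\label{compl}
\E[N_\epsilon]\le C_\gamma\left[\frac{\Delta}{\eta\,\smin\bar r}+\frac{r_0}{\bar r}+\Big(\log\frac{\bar r}{r_0}\Big)_+\right].
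\end{equation}
\end{theorem}

\begin{proof}
If $\|g\|\ge\epsilon$, then $\alpha\ge2\eta$ and $h\alpha\ge\epsilon^2/(\sqrt2\smax)$. As $\omega<\frac14$, the first claim follows from Theorem~\ref{th-floor}. For such points and $r\le\bar r$, \eqref{test} also gives $1-p\le\omega+Lr/(h\alpha)\le\frac38$.

Define $\psi(r)=\log(\bar r/r)-1+r/\bar r$ for $r\le\bar r$, and $\psi(r)=0$ otherwise. Then $0\le\psi(r)\le(\log(\bar r/r))_+$, and the cap $\rmax$ does not affect $\psi(R_{k+1})$. As a function of $\log r$, $\psi$ has the Lipschitz derivative $-(1-r/\bar r)_+$, whose own derivative is at most $r/\bar r$. With $\beta=\log\gamma$, we obtain on $\{k<N_\epsilon\}$ that
\[
\E[\psi(R_{k+1})-\psi(R_k)\mid\calA_k]
\le-\frac\beta4\Big(1-\frac{R_k}{\bar r}\Big)_++\frac{\beta^2\gamma R_k}{2\bar r}
\le-\frac\beta4+\frac\beta4(1+2\beta\gamma)\frac{R_k}{\bar r}.
\]
Summing over $k<\min[N_\epsilon,K]$ and letting $K\to\infty$ yields
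$\E[N_\epsilon]\le4\psi(r_0)/\beta+(1+2\beta\gamma)\,\E\sum_kR_k/\bar r$. Lemma~\ref{l-sum} concludes the proof.
\end{proof}

Suppose that $\smin$ and $\smax$ are of the same order $\sigma$, that $\eta=\epsilon^2/(4\smax^2)$, and that $\rmax\ge\epsilon^2/(12L\smax)$. Three comments are then in order.
\begin{itemize}
\item The first term of \eqref{compl} is of order $L\Delta\sigma^2\epsilon^{-4}$. This is the bound for SGD with a stepsize tuned using $L$ \cite{GL}.
\item If $\vartheta$ is small, AS.4 allows $\epsilon^2$ to be as small as a constant times $\sigma\tau$, instead of $\sigma^2$.
\item This range is outside the scope of \cite{BGMT}. An accurate model in the sense of that paper satisfies $\|G\|\le2\|g\|$. By \eqref{shell}, this has probability at most $2\omega<\frac12$ wherever $\alpha\le\frac18$.
\end{itemize}

\subsection{Subsampling examples}

Let $f=\frac1m\sum_{i=1}^mf_i$, and let a batch consist of $b$ indices drawn uniformly with replacement. Let $\xi=\nabla f_i(x)-\nabla f(x)$ for one random index, and let $\Sigma$ be its covariance. Suppose that, for all $x$,
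\[
s^2\le{\rm tr}\,\Sigma\le4s^2,\qquad\|\Sigma\|\le s^2/\neff,\qquad{\rm Var}\,\|\xi\|^2\le\kappa\,({\rm tr}\,\Sigma)^2,
\]
so that $\neff$ is an effective dimension of the noise. We may take $\smin=s/\sqrt b$ and $\smax=2\smin$, and we have $\tau\le\smin/\sqrt{\neff}$. The terms of $b^2\|N\|^2=\sum_i\|\xi_i\|^2+2\sum_{i<j}\langle\xi_i,\xi_j\rangle$ are uncorrelated, and $\E\langle\xi_1,\xi_2\rangle^2\le\|\Sigma\|\,{\rm tr}\,\Sigma$. Hence $\vartheta^2\le\kappa/b+2/\neff$. Theorem~\ref{th-compl} therefore applies with $\eta=b\epsilon^2/(16s^2)$, provided $\neff\ge C_\gamma$ and
\[
C_\gamma\max\left[\kappa,\ \frac{s^2}{\epsilon^2\sqrt{\neff}}\right]\le b\le\frac{4s^2}{\epsilon^2}.
\]
For moderate $\kappa$, the batch can thus be smaller, by a factor of order $\sqrt{\neff}$, than that needed to estimate one gradient to accuracy $\epsilon$. The first term of \eqref{compl} corresponds to $O(L\Delta s^2\epsilon^{-4})$ samples in total.

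For isotropic Gaussian errors, $\sigma\tau=\sqrt n\,\tau^2$ is the order of the smallest squared norm of a mean that can be detected from one observation \cite{IS}. Our second example shows that this threshold cannot be lowered on the basis of $\sigma$, $\tau$ and $\vartheta$ alone.

\begin{theorem}\label{th-skew}
For every sufficiently large integer $d$ and every choice of $\eta,\gamma,r_0,\rmax$, there is a finite sum satisfying AS.1 and AS.2 with $b=1$, $\sigma^2\equiv d(d-1)/2$, $\tau=1$ and $\vartheta=0$, for which, with probability at least $0.99$, $\|\nabla f(X_k)\|^2\ge\sigma\tau/8$ for all $k$.
\end{theorem}

\begin{proof}
Write $x=(t,(y_{ij})_{1\le i<j\le d})$, take $x_0=0$, and let
\[
F(x,z)=\varphi(t)+\sum_{i<j}z_iz_jy_{ij},\qquad z\ \mbox{uniform on }\{-1,1\}^d .
\]
Here $\varphi$ is bounded, $\varphi'$ is Lipschitz, and $(\varphi')^2\le d/10$ with equality on an interval $[-A,A]$. Then $f(x)=\varphi(t)$, and the noise has the stated parameters because the products $z_iz_j$ are orthonormal signs. In every state,
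\[
\Delta F\le\frac r{\|G\|}\Big(\frac d{10}+\sum_{i<j}z_iz_jz_i'z_j'\Big)=\frac r{2\|G\|}\big(\langle z,z'\rangle^2-0.8\,d\big).
\]
Success requires $\Delta F>0$. By the central limit theorem, the probability that $\langle z,z'\rangle^2>0.8d$ tends to $2-2\Phi(\sqrt{0.8})<0.38$. Thus $p\le0.4$ in all states when $d$ is large. For small $c$, Lemma~\ref{l-length}(i) then bounds $\E[(\sum_kR_k)^c]$ independently of $A$. For large $A$, the variable $t$ stays in $[-A,A]$ with probability at least $0.99$, and there $\|\nabla f\|^2=d/10\ge\sigma\tau/8$.
\end{proof}

\section{Removing the floor by slow radius updates}\label{s-slow}

Below the threshold $\sigma\tau$, a single test carries almost no information. The radius can nevertheless accumulate many weak tests if it moves slowly. In this section we take $\rmax=\infty$ and use parameters $\eta_k$ and $\gamma_k=e^{\beta_k}$ at iteration $k$, where the deterministic sequence $\beta_k$ satisfies
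\begin{equation}\label{sched}
0<\beta_k\le\frac1{100},\qquad0\le\frac1{\beta_{k+1}}-\frac1{\beta_k}\le\frac{\beta_k}2 .
\end{equation}
Constant sequences and $\beta_k=(k+10^4)^{-1/2}$ are admissible. We write $p_k=\E[I_k\mid\calA_k]$. The key estimate uses no smoothness and does not depend on how steps are computed or tested.

\begin{lemma}\label{l-slow}
Suppose that \eqref{sched} holds, and that, for some $\mu>0$ and some variables $\theta_k$ determined by $\calA_k$ and $\zeta_k$,
\begin{equation}\label{expo}
\E[I_k\mid\calA_k,\zeta_k]\le\frac12\exp\Big(\frac{\Delta f_k}{\mu R_k}-\theta_k\Big),
\qquad
\E[e^{-\theta_k}\mid\calA_k]\le1-\frac52\beta_k .
\end{equation}
Let $\Delta_0=\mu r_0/(2\sinh\beta_0)$. Then, for every $K$,
\[
\sum_{k<K}\beta_k\,\E R_k\le\frac{2(\Delta+\Delta_0)}\mu
\qquad\mbox{and}\qquad
\sum_{k<K}\beta_k\,\E[2p_k-1]\le\log\Big(1+\frac\Delta{\Delta_0}\Big).
\]
\end{lemma}

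\begin{proof}
Let $\lambda_k=\mu/(2\sinh\beta_k)$ and $V_k=f(X_k)-\inf f+\lambda_kR_k$, so that $V_0=\Delta+\Delta_0$. Apply the inequality $(1-u)_+e^u\le1$ with $u=\Delta f_k/(\mu R_k)$. Together with \eqref{expo}, it gives
\[
\E[I_k(\mu R_k-\Delta f_k)\mid\calA_k]\le\mu R_k\big(\tfrac12-\tfrac54\beta_k\big).
\]
Since $1/(1+\gamma_k)\ge\frac12-\frac14\beta_k$, the right-hand side of \eqref{merit} has conditional expectation at most $-\mu\beta_kR_k$. The derivative of $1/\sinh\beta$ with respect to $1/\beta$ is at most $\cosh\beta$, so \eqref{sched} implies $0\le(\lambda_{k+1}-\lambda_k)R_{k+1}\le\frac12\mu\beta_kR_k$. Therefore
\[
\E[V_{k+1}\mid\calA_k]\le V_k-\tfrac12\mu\beta_kR_k .
\]
This proves the first bound, and shows that $\lambda_0\E R_K\le\Delta+\Delta_0$. The second sum equals $\E\log(R_K/r_0)$, so Jensen's inequality concludes the proof.
\end{proof}

We first apply this to \TR, with no change other than the choice of its parameters.

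\begin{theorem}\label{th-gauss}
Suppose that AS.1 and AS.2 hold with $F(x,\zeta)=f(x)+\langle\zeta,x\rangle$, where $\zeta$ is centred Gaussian with covariance $\tau^2I$ and $\tau>0$, so that $\sigma^2=n\tau^2$. Let $\beta_k$ satisfy \eqref{sched}, let $\eta_k=50\beta_k/\sqrt n$, and define $\Delta_0$ as in Lemma~\ref{l-slow} with $\mu=\tau\sqrt{\pi/2}$. Then, for an absolute constant $C$ and every $K$,
\[
\sum_{k<K}\eta_k\,\E\min\big[\|\nabla f(X_k)\|^2,\sigma\tau\big]
\le C\left[L(\Delta+\Delta_0)+\sigma^2\sum_{k<K}\eta_k^2+\tau^2\log\Big(1+\frac\Delta{\Delta_0}\Big)\right].
\]
\end{theorem}

\begin{proof}
Given the step, $W$ is Gaussian with standard deviation $\tau r$, and the probability of success is $\Phi\big((\Delta f-\eta r\|G\|)/(\tau r)\big)$. Since $\Phi$ is log-concave, $\Phi(w)\le\frac12\exp(w\sqrt{2/\pi})$ for all real $w$. The first part of \eqref{expo} therefore holds with $\theta=\eta\|G\|/\mu$. As $\E\|G\|^4\le3h^4$, the Paley--Zygmund inequality gives $\PP[\|G\|\ge\sigma/2]\ge\frac3{16}$. On this event, $\theta\ge50\beta/\sqrt{2\pi}\ge19\beta$, and so $1-e^{-\theta}\ge17\beta$. The second part of \eqref{expo} follows.

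We next bound $p$ from below. Let $D=\langle g,G\rangle/\|G\|$. Then $\Delta f\ge rD-Lr^2/2$ and $\|G\|\le D+\|N\|$. Since $\Phi$ is increasing and $0.4$-Lipschitz,
\begin{equation}\label{plow}
p\ge\E\,\Phi\big((1-\eta)D/\tau\big)-0.4\big(\eta\sqrt n+Lr/(2\tau)\big).
\end{equation}
Set $a=\|g\|/\tau$. Decomposing $G$ along $g$ and its orthogonal complement, we have $D/\tau=aZ/\sqrt{Z^2+Y}$. Here $Z$ is normal with mean $a$ and variance $1$, and $Y\ge0$ is independent of $Z$ with mean $n-1$. Given $|Z|$, the sign of $Z$ has mean $\tanh(a|Z|)$. Because $\Phi-\frac12$ is odd,
\[
\E\,\Phi\big((1-\eta)D/\tau\big)-\tfrac12=\E\Big[\tanh(a|Z|)\Big(\Phi\big((1-\eta)|D|/\tau\big)-\tfrac12\Big)\Big],
\]
where the integrand is nonnegative. Let $t=\max[a,1]$. The event $\{|Z|\ge t,\ Y\le3n\}$ has probability at least $0.3\cdot\frac23=\frac15$. On this event, since $\eta\le\frac12$,
\[
\tanh(a|Z|)\ge\tfrac34\min[a,1]
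\qquad\mbox{and}\qquad
(1-\eta)|D|/\tau\ge\tfrac14a\min[1,t/\sqrt n].
\]
We now use $\Phi(w)-\frac12\ge\frac13\min[w,1]$ for $w\ge0$, separately for $a\le1$ and $a>1$. In both cases, the last expectation is at least $\frac1{80}\min[1,a^2/\sqrt n]$. Thus \eqref{plow} becomes
\[
2p_k-1\ge\frac{\min[\|\nabla f(X_k)\|^2,\sigma\tau]}{40\,\sigma\tau}-40\beta_k-\frac{2LR_k}{5\tau}.
\]
Multiply by $2000\tau^2\beta_k=40\sigma\tau\eta_k$, take expectations and sum over $k<K$. Since $2500\tau^2\beta_k^2=\sigma^2\eta_k^2$, the two bounds of Lemma~\ref{l-slow} give the result.
\end{proof}

Apart from the truncation at $\sigma\tau$ and the terms involving $\Delta_0$, this is the classical bound for SGD with stepsizes $\eta_k/L$ \cite{GL}. The acceptance test supplies the unknown factor $1/L$.

The obstacle in Theorem~\ref{th-skew} is that the test responds to the median of $\Delta F_k$ instead of its mean. It disappears if the probability of acceptance is made linear in $\Delta F_k$. Assume that $\|\nabla F(x,\zeta)\|\le M$ for all $x$ and $\zeta$, where $M>0$ is known, and replace Steps~2 and~4 as follows.
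\begin{description}
\item[Step 2$'$.] Set $S_k=-R_kG_k/M$.
\item[Step 4$'$.] Draw an independent $U_k$ uniformly in $[-2,2]$. The iteration is successful if $\Delta F_k\ge(\eta_k+U_k)MR_k$.
\end{description}
The earlier variables $U_j$ are now included in $\calA_k$.

\begin{theorem}\label{th-rand}
Suppose that AS.1 and AS.2 hold and that $\|\nabla F\|\le M$. Use Steps~2$'$ and~4$'$, with $\beta_k$ satisfying \eqref{sched} and $\eta_k=6\beta_k$, and let $\Delta_0=Mr_0/\sinh\beta_0$. Then, for every $K$,
\[
\sum_{k<K}\beta_k\,\E\|\nabla f(X_k)\|^2\le\tfrac12L(\Delta+\Delta_0)+6M^2\sum_{k<K}\beta_k^2+2M^2\log\Big(1+\frac\Delta{\Delta_0}\Big).
\]
\end{theorem}

\begin{proof}
We have $|\Delta F|\le Mr$ and $\eta\le1$. Given both batches, the probability of success is therefore exactly $\frac12+\frac14(\Delta F/(Mr)-\eta)$. Averaging over the second batch with \eqref{W} gives
\[
\E[I_k\mid\calA_k,\zeta_k]=\frac12\Big(1+\frac{\Delta f_k}{2MR_k}-3\beta_k\Big).
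\]
Since $1+w\le e^w$, \eqref{expo} holds with $\mu=2M$ and $\theta_k=3\beta_k$. Moreover, $\E[\Delta f]\ge r\|g\|^2/M-Lr^2/2$, so that
\[
2p_k-1\ge\frac{\|\nabla f(X_k)\|^2}{2M^2}-\frac{LR_k}{4M}-3\beta_k .
\]
Multiply by $2M^2\beta_k$, take expectations, sum over $k<K$ and apply Lemma~\ref{l-slow}.
\end{proof}

For $\epsilon\le M/3$, the constant choice $\beta_k=\epsilon^2/(12M^2)$ makes the average of $\E\|\nabla f(X_k)\|^2$ at most $\epsilon^2$ after
\[
O\Big(M^2\big[L(\Delta+\Delta_0)+M^2\log(1+\Delta/\Delta_0)\big]\,\epsilon^{-4}\Big)
\]
iterations. The quantity $\Delta_0$ is set through $r_0$, and choosing it too small costs only a logarithm. With $\beta_k=(k+10^4)^{-1/2}$, the weighted averages in Theorems~\ref{th-gauss} and~\ref{th-rand} are $O(K^{-1/2}\log K)$, and no target accuracy is needed. Both theorems allow batches of size one.

\section{Conclusions and perspectives}\label{s-concl}

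We have described what the first-order trust-region algorithm of \cite{BGMT} does once a fixed batch can no longer provide accurate models. Under either AS.3 or AS.4, it converges along a path of finite length. Under AS.4, the level at which it stops is set by the acceptance threshold and can be lowered to the order of $\sqrt{\sigma\tau}$, which is optimal for this algorithm over the corresponding class of errors. With slow radius updates, no floor remains for additive isotropic Gaussian noise, nor for bounded sample gradients once the step is rescaled and the test is randomized.

Two questions are left open. Theorem~\ref{th-long}(iv) covers Gaussian errors of arbitrary covariance but gives no rate, and we do not know whether a polynomial one holds in that generality. For orders $q\ge2$, we have only the negative Theorem~\ref{th-q}. It would be of interest to find a fixed-batch radius rule that avoids these traps without knowing the noise level.

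\begin{thebibliography}{99}\small
\bibitem{Almeida} L.~B. Almeida, T. Langlois, J.~D. Amaral and A. Plakhov. Parameter adaptation in stochastic optimization. In \emph{On-Line Learning in Neural Networks}, Cambridge University Press, 1998.
\bibitem{AK} A. Attia and T. Koren. How free is parameter-free stochastic optimization? \emph{ICML}, 2024.
\bibitem{BSV} A.~S. Bandeira, K. Scheinberg and L.~N. Vicente. Convergence of trust-region methods based on probabilistic models. \emph{SIAM J. Optim.}, 24, 2014.
\bibitem{BGMT} S. Bellavia, G. Gurioli, B. Morini and Ph.~L. Toint. Trust-region algorithms: probabilistic complexity and intrinsic noise with applications to subsampling techniques. arXiv:2112.06176, 2021.
\bibitem{BCMS} J. Blanchet, C. Cartis, M. Menickelly and K. Scheinberg. Convergence rate analysis of a stochastic trust-region method via supermartingales. \emph{INFORMS J. Optim.}, 1, 2019.
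\bibitem{BBN} R. Bollapragada, R. Byrd and J. Nocedal. Adaptive sampling strategies for stochastic optimization. \emph{SIAM J. Optim.}, 28, 2018.
\bibitem{CBS} L. Cao, A.~S. Berahas and K. Scheinberg. First- and second-order high probability complexity bounds for trust-region methods with noisy oracles. \emph{Math. Program.}, 207, 2024.
\bibitem{CS} C. Cartis and K. Scheinberg. Global convergence rate analysis of unconstrained optimization methods based on probabilistic models. \emph{Math. Program.}, 169, 2018.
\bibitem{CMS} R. Chen, M. Menickelly and K. Scheinberg. Stochastic optimization using a trust-region method and random models. \emph{Math. Program.}, 169, 2018.
\bibitem{CSS} F.~E. Curtis, K. Scheinberg and R. Shi. A stochastic trust region algorithm based on careful step normalization. \emph{INFORMS J. Optim.}, 1, 2019.
\bibitem{DSC} K.~J. Dzahini, S. Shashaani and C. Cartis. Sample complexity and scalability of adaptive-sampling trust-region methods for zeroth-order stochastic optimization, Part~I: common random numbers meet supermartingales. arXiv:2611.10296, 2026.
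\bibitem{GL} S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. \emph{SIAM J. Optim.}, 23, 2013.
\bibitem{IS} Yu.~I. Ingster and I.~A. Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.
\bibitem{JSX} B. Jin, K. Scheinberg and M. Xie. High probability complexity bounds for adaptive step search based on stochastic oracles. \emph{SIAM J. Optim.}, 34, 2024.
\bibitem{Kesten} H. Kesten. Accelerated stochastic approximation. \emph{Ann. Math. Statist.}, 29, 1958.
\bibitem{PC} A. Plakhov and P. Cruz. A stochastic approximation algorithm with multiplicative step size modification. \emph{Math. Methods Statist.}, 18, 2009.
\bibitem{SN} S. Sun and J. Nocedal. A trust region method for noisy unconstrained optimization. \emph{Math. Program.}, 202, 2023.
\bibitem{Vaswani} S. Vaswani, A. Mishkin, I. Laradji, M. Schmidt, G. Gidel and S. Lacoste-Julien. Painless stochastic gradient: interpolation, line-search, and convergence rates. \emph{NeurIPS}, 2019.
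\bibitem{WWB} R. Ward, X. Wu and L. Bottou. AdaGrad stepsizes: sharp convergence over nonconvex landscapes. \emph{J. Mach. Learn. Res.}, 21, 2020.
\end{thebibliography}

\end{document}
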